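\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[headings]{fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}[1]{\mathbf{1}_{#1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\lopt}{\widehat\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
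\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[One-sided integrability of local optimizers]{On one-sided integrability of local utility maximizing strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strategy that maximizes local expected utility need not integrate the asset returns. \v{C}ern\'y and Ruf have shown that it does when its cumulative utility is finite and the utility function has reasonable asymptotic elasticity. We determine what survives without these two hypotheses. Let $g$ be a deterministic time-constant local utility function with $g''(0)<0$. The integral of the local optimizer exists in $(-\infty,\infty]$, in every instantaneously arbitrage-free market whose local expected utility is never $+\infty$, if and only if $xg'(x)$ is bounded above and $1/|g|$ is integrable at $-\infty$. In that case, losses are bounded in probability uniformly over all such markets, and integrability can fail only through infinite gains. Otherwise, losses are almost surely unbounded in some one-asset market. We also compute the exact worst-case probability of a given loss when $g$ is real-valued with log-concave derivative, and of a given proportional loss under power utility.
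\end{abstract}

\maketitle

\section{Introduction}

We consider an investor who at each instant holds the portfolio with the highest local expected utility, and we ask what can happen to her accumulated gains. Her strategy is defined pointwise, so the gains need not exist as a stochastic integral. Our aim is to identify the utility functions for which they always exist in the one-sided sense familiar from Lebesgue integration, with $+\infty$ as a permitted value, and to find the best bounds on her losses that hold in all markets.

Let $R$ be a $d$-dimensional semimartingale of returns and $g$ a concave function. The local expected utility $\gf(\lambda)$ of a portfolio $\lambda\in\R^d$ is the drift rate of the process obtained by applying $g$ to the increments of $\lambda R$. A predictable pointwise maximizer $\lopt$ of $\gf$ is a \emph{local optimizer}, and the time integral $U$ of $\gf(\lopt)$ is its \emph{cumulative utility}.

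The criterion goes back to Kallsen \cite{K99}. For monotone quadratic utility and returns with independent increments, \v{C}ern\'y, Ruf, and Schweizer \cite{CRS} prove that $\lopt$ integrates $R$ exactly when $U_T<\infty$. \v{C}ern\'y and Ruf \cite{CR} treat general semimartingales. They obtain integrability from $U_T<\infty$ under the reasonable asymptotic elasticity (RAE) condition of \cite{KS,S01}, and the converse when $g$ is bounded above. In their two counterexamples without RAE, the gains tend to $+\infty$ and to $-\infty$, respectively. The behaviour of the gains when $U_T=\infty$ is not addressed there.

Two classical cases suggest that a one-sided statement might need no assumption on $U$. For the logarithm, Karatzas and Kardaras \cite{KK} show that a non-integrable optimizer produces an unbounded profit with bounded risk. For quadratic utility in discrete time, the inequality of Dubins and Savage \cite{DS1} bounds the probability of ever losing $a$ by $1/(1+a)$. Further loss bounds are known in the literature on Kelly betting. Thorp \cite{Th} gives exact formulae in Brownian markets, and Busseti, Ryu, and Boyd \cite{BRB} give supermartingale bounds for i.i.d.\ returns. The logarithm also appears as a threshold for bankruptcy in Foster and Hart \cite{FH}.

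In this paper we find the exact range of the one-sided statement for deterministic time-constant $g$ with $g''(0)<0$. Theorem~\ref{T:main} shows that $\int_0^T\lopt_t\,\d R_t$ exists in $(-\infty,\infty]$ in every market (as defined in Subsection~\ref{SS:market}) if and only if
\begin{equation}\label{L}
\sup_{x>0}xg'(x)<\infty\qquad\text{and}\qquad\int_1^\infty\frac{\d x}{|g(-x)|}<\infty.
\end{equation}
Under \eqref{L}, the optimizer integrates $R$ precisely when this extended integral is finite. Condition \eqref{L} neither implies RAE nor follows from it. If $g$ is bounded above and has RAE, the equivalence of \cite{CR} becomes an identity of events: the gains are finite on $\{U_T<\infty\}$ and equal $+\infty$ elsewhere.

The theorem has a quantitative counterpart. Let $\Psi(a)$ be the supremum over all markets of the probability that an integrable local optimizer ever loses $a$. Then $\Psi$ vanishes at infinity if \eqref{L} holds, and $\Psi\equiv1$ otherwise. If $g$ is real-valued, $g'$ is log-concave, and $g'(0)=1$, then Theorem~\ref{T:loss} gives
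\begin{equation}\label{eq:formula}
\Psi(a)=1-\exp\left(-\int_a^\infty\frac{\d x}{xg'(-x)}\right).
\end{equation}
For power utility with relative risk aversion $p\geq1$, the worst-case probability that wealth falls to a fraction $\ell$ of its initial value is
\begin{equation}\label{eq:power}
1-\exp\left(-\int_0^\ell\frac{t^{p-1}}{1-t}\,\d t\right).
\end{equation}
The general method is that of Dubins and Savage \cite{DS2}: one guesses that a single bold step to the target is extremal and verifies the guess with a submartingale. The new ingredients are the convexity arguments that make the verification work, and a majorization that reduces every $g$ satisfying \eqref{L} to a solvable case. For related conditions on downward jumps in transience criteria for Markov chains, see \cite{FD}.

Section~\ref{S:2} fixes the notation. Section~\ref{S:3} studies the maximal loss, and Section~\ref{S:4} proves the main result. Section~\ref{S:5} applies the method to local utility functions that depend on current wealth, with power utility as a special case. The markets behind the lower bounds are constructed in Section~\ref{S:6}. Appendix~\ref{A:A} proves a line-crossing inequality, and Appendix~\ref{A:B} constructs the majorants.

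\section{Setup}\label{S:2}

Processes are indexed by $[0,T]$ with $T<\infty$, filtrations satisfy the usual conditions, and integrals start at zero. We write $\zeta\cdot R$ for the integral of $\zeta\in L(R)$, $\id$ for the identity, and $\tr=\id\one{|\id|\leq1}$ for the truncation function, applied componentwise. By convention, $1/\infty=0$.

\subsection{Local utility functions}
Unless stated otherwise, $g:\R\to[-\infty,\infty)$ is deterministic, concave, non-decreasing, and upper semi-continuous, and near zero
\[
g(x)=x+\tfrac12g''(0)x^2+o(x^2)\qquad\text{with }g''(0)<0.
\]
The normalization $g'(0)=1$ does not affect the optimizers. We let $g'$ denote the left derivative on $(0,\infty)$ and the right derivative on $(-\infty,0)$, with $g'=\infty$ outside $\dom g$, and put
\[
k(x)=xg'(x).
\]
By \cite[Proposition~B.1]{CR}, one has $g'(x)=1+g''(0)x+o(x)$ near zero. Whenever $k(x)$ is finite, concavity gives
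\begin{equation}\label{eq:tangent}
g(\lambda x)\leq g(x)+(\lambda-1)k(x),\qquad\lambda\in\R.
\end{equation}
In particular, $k\leq g$ on $\R$, and $g(2x)\leq k(x)$ for $x<0$. Hence $g$ may be replaced by $k$ in the integral in \eqref{L}.

\subsection{Semimartingale characteristics and drift rates}
Let $(b^{\tr\circ R},c^R,F^R)$ be the differential characteristics of $R$ relative to a predictable non-decreasing process $A$; see \cite[II.2.9]{JS}. Relations between rates hold $(\P\times A)$-almost everywhere. Let $\zeta$ be a predictable $\R^d$-valued process, and let $f$ be a predictable function on $\R$ that vanishes at zero and is twice Peano-differentiable there. If $|f(\zeta x)|\one{|f(\zeta x)|>1}$ is $F^R$-integrable, we say that the drift rate
\begin{equation}\label{eq:drift}
b^f(\zeta)=f'(0)\zeta b^{\tr\circ R}+\frac12f''(0)\zeta c^R\zeta^\top+\int_{\R^d}\bigl(f(\zeta x)-f'(0)\zeta\tr(x)\bigr)F^R(\d x)
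\end{equation}
exists. It is linear in $f$. It is also monotone in $f$, since $f\geq0$ forces $f'(0)=0$ and $f''(0)\geq0$. The integrability criterion of \cite[III.6.30]{JS}, in the form of \cite[Proposition~4.2]{CR}, reads
\begin{equation}\label{eq:crit}
\zeta\in L(R)\iff j(\zeta)\cdot A_T<\infty,\qquad\text{where }j(\zeta)=b^{\id^2\wedge1}(\zeta)+|b^{\tr}(\zeta)|.
\end{equation}

\subsection{Markets and local optimizers}\label{SS:market}
The local expected utility $\gf(\lambda)$ is the right-hand side of \eqref{eq:drift} with $f=g$ and $\zeta=\lambda$, taken to be $-\infty$ if the negative part of the integrand is not integrable. By a \emph{market} we mean an instantaneously arbitrage-free semimartingale $R$, of any dimension and on any stochastic basis, with $\gf<\infty$. Instantaneous absence of arbitrage \cite[Definition~2.5]{CR} says that no $\lambda\in\R^d$ projects the triplet of $R$ onto that of a non-zero subordinator.

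Condition \eqref{L} implies $g'(\infty)=0$ and $g'(-\infty)=\infty$, and then every market has a local optimizer by \cite[Proposition~3.1(1)]{CR}. Whether or not \eqref{L} holds, each local optimizer satisfies the first-order condition
\begin{equation}\label{eq:FOC}
b^k(\lopt)\text{ exists and }b^k(\lopt)\geq0,
\end{equation}
and this remains true for predictable $g$; see \cite[Proposition~3.1(2)]{CR}. Indeed, the functions $(g-g(s\id))/(1-s)$ have non-negative drift rates at $\lopt$ and decrease to $k$ as $s\uparrow1$.

\subsection{Semi-integrability}
\begin{definition}
An \emph{exhaustion} for a predictable process $\zeta$ is a sequence of predictable sets $D_n$ that increases to $\Omega\times[0,T]$, up to evanescence, and satisfies $\one{D_n}\zeta\in L(R)$. We say that $\zeta$ \emph{semi-integrates} $R$ if there is a $(-\infty,\infty]$-valued random variable, denoted by $\zeta\cdot R_T$, to which $(\one{D_n}\zeta)\cdot R_T$ converges in probability for every exhaustion.
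\end{definition}
The sets $\{|\zeta|\leq n\}$ always form an exhaustion. For $\zeta\in L(R)$, the definition returns the usual integral by dominated convergence.

\section{Maximal loss of the local optimizer}\label{S:3}

For $a>0$, set
\[
\Psi(a)=\sup\P\Bigl[\inf_{t\leq T}\lopt\cdot R_t\leq-a\Bigr],
\]
where the supremum runs over all markets $R$ and all local optimizers $\lopt\in L(R)$. Our upper bounds on $\Psi$ come from the following class of functions.

\begin{definition}
A \emph{gauge} is a non-increasing log-convex function $w:[0,\infty)\to(0,1]$ with $w(0)=1$, $\alpha=-w'_+(0)<\infty$, and $\int_1^\infty w(x)x^{-1}\d x<\infty$. With a gauge we associate
\[
S(x)=\one{x>0}\exp\left(-\int_x^\infty\frac{w(y)}{y}\,\d y\right),\qquad
\kappa(y)=\begin{cases}y/w(-y),&y\leq0,\\(1-\e^{-2\alpha y})/(2\alpha),&y>0.\end{cases}
\]
\end{definition}
Note that $\alpha>0$, that $S$ is a continuous distribution function, and that $\kappa(y)=y-\alpha y^2+o(y^2)$. Since $\kappa\leq\id\wedge(2\alpha)^{-1}$, it follows from \eqref{eq:FOC} that $b^\kappa(\lopt)$ exists and is non-negative whenever $\kappa\geq k$.

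The next two statements are proved in Appendices~\ref{A:A} and \ref{A:B}, respectively.

\begin{proposition}\label{P:line}
Fix a gauge, a semimartingale $R$, and $\zeta\in L(R)$ such that $b^\kappa(\zeta)$ exists and is non-negative. Then $C=b^\kappa(\zeta)\cdot A$ is finite and
\[
\P\Bigl[\inf_{t\leq T}(\zeta\cdot R_t-C_t)\leq-a\Bigr]\leq1-S(a),\qquad a>0.
\]
\end{proposition}

\begin{lemma}\label{L:maj}
Suppose \eqref{L} holds.
\begin{enumerate}[(1)]
\item\label{maj.1} There are $\eps\in(0,1)$ and a gauge such that, for both choices of sign,
\[
\kappa\geq(1\mp\eps)k\pm\eps\tr+\eps(\id^2\wedge1).
\]
If $g$ is bounded above, one can also arrange that $\kappa\geq g$.
\item\label{maj.2} If $x\mapsto g'(-x)$ is finite and regularly varying at $\infty$, then for each $\eta>0$ there is a gauge with $\kappa\geq k$ and $\lim_{x\uparrow\infty}w(x)g'(-x)=1+\eta$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{T:loss}
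Let $\Psi_0(a)$ denote the right-hand side of \eqref{eq:formula}.
\begin{enumerate}[(1)]
\item\label{loss.1} One always has $\Psi\geq\Psi_0$.
\item\label{loss.2} If $g$ is real-valued and $g'$ is log-concave, then $\Psi=\Psi_0$.
\item\label{loss.3} If \eqref{L} holds and $x\mapsto g'(-x)$ is finite and regularly varying at $\infty$, then $\Psi(a)/\Psi_0(a)\to1$ as $a\uparrow\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part \ref{loss.1} is shown in Example~\ref{E:bold}.

\ref{loss.2} We may assume that the integral in \eqref{eq:formula} converges, as otherwise $\Psi_0\equiv1$. Then $w(x)=1/g'(-x)$ is a gauge with $\alpha=-g''(0)$ and $1-S=\Psi_0$, and $\kappa=k$ on $(-\infty,0]$. For $y>0$, log-concavity gives $g'(y)\leq\e^{-\alpha y}$, whence
\[
k(y)\leq y\e^{-\alpha y}\leq\frac{\sinh(\alpha y)}{\alpha}\e^{-\alpha y}=\kappa(y).
\]
Proposition~\ref{P:line} and $C\geq0$ now yield $\Psi\leq\Psi_0$.

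\ref{loss.3} With the gauge from Lemma~\ref{L:maj}\ref{maj.2}, the same proposition gives
\[
\Psi(a)\leq\int_a^\infty\frac{w(x)}{x}\,\d x\sim(1+\eta)\Psi_0(a),\qquad a\uparrow\infty.
\]
Let $\eta\downarrow0$ and use \ref{loss.1}.
\end{proof}

\begin{example}\label{E:LRT}
The linear risk tolerance utilities $g_\rho$ of \cite[Example~2.3]{CR} have derivatives $g_\rho'(x)=((1+\rho x)^+)^{-1/\rho}$ for $\rho\neq0$ and $g_0'(x)=\e^{-x}$. Part~\ref{loss.2} covers all $\rho\leq0$. For $\rho=-1$ it returns the Dubins--Savage value $1/(1+a)$. For exponential utility it gives
\[
\Psi(a)=1-\exp\left(-\int_a^\infty\frac{\e^{-x}}{x}\,\d x\right)\sim\frac{\e^{-a}}{a},
\]
which is of smaller order than the bound $\e^{-a}$ provided by the supermartingale $\exp(-\lopt\cdot R)$.
\end{example}

\begin{remark}
Some restriction on $g$ is needed in part~\ref{loss.2}. If $R$ is a Brownian motion with drift $|g''(0)|$, then $\lopt=1$, and speeding up time shows that $\Psi(a)\geq\e^{2g''(0)a}$. By contrast, $\Psi_0$ eventually vanishes when $\dom g$ is bounded below. We do not have a closed formula for $\Psi$ that covers all $g$.
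\end{remark}

\section{Semi-integrability of the local optimizer}\label{S:4}

For a local optimizer $\lopt$, consider the predictable $[0,\infty]$-valued processes
\[
U=\gf(\lopt)\cdot A\qquad\text{and}\qquad J=j(\lopt)\cdot A.
\]
Recall that $g$ has RAE if $\limsup_{x\uparrow\infty}k(x)/g(x)<1$ and, unless $\dom g$ is bounded below, $\liminf_{x\downarrow-\infty}k(x)/g(x)>1$. Our starting point is the following result, whose proof in \cite{CR} applies to any local optimizer.

\begin{theorem}[{\cite[Theorem~4.5 and Corollary~4.3]{CR}}]\label{T:CR}
If $g$ has RAE, then in every market $U_T<\infty$ implies $\lopt\in L(R)$. If $g$ is bounded above, then $\lopt\in L(R)$ implies $U_T<\infty$.
\end{theorem}

The main result makes no assumption on $U$. It is proved after the corollary and remark that follow it.

\begin{theorem}\label{T:main}
The following are equivalent.
\begin{enumerate}[(i)]
\item\label{m.i} The function $g$ satisfies \eqref{L}.
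\item\label{m.ii} In every market, every local optimizer semi-integrates $R$.
\item\label{m.iii} $\lim_{a\uparrow\infty}\Psi(a)=0$.
\item\label{m.iv} $\Psi(a)<1$ for some $a>0$.
\end{enumerate}
If these conditions hold, then every local optimizer in every market has the following properties.
\begin{enumerate}[(1)]
\item\label{m.1} Almost surely, $\{\lopt\cdot R_T=\infty\}=\{J_T=\infty\}$. In particular, $\lopt\in L(R)$ if and only if $\lopt\cdot R_T<\infty$ almost surely.
\item\label{m.2} If $\one{[0,t]}\lopt\in L(R)$ for all $t<T$, then almost surely $\lim_{t\uparrow T}\lopt\cdot R_t$ exists in $(-\infty,\infty]$ and is infinite exactly on $\{J_T=\infty\}$.
\end{enumerate}
If they fail, there are a one-asset market with independent increments and bounded jumps, and a deterministic local optimizer, such that $\liminf_{t\uparrow T}\lopt\cdot R_t=-\infty$ almost surely.
\end{theorem}

For $g$ bounded above, Theorem~\ref{T:CR} says that infinite cumulative utility rules out integrability. We can now say when it forces infinite gains.

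\begin{corollary}\label{C:bounded}
Suppose $g$ is bounded above.
\begin{enumerate}[(1)]
\item\label{c.1} If the integral in \eqref{L} converges, then in every market $\lopt\cdot R_T=\infty$ on $\{U_T=\infty\}$. Moreover, the laws of $\sup_{t\leq T}(U_t-\lopt\cdot R_t)$, over all markets and all local optimizers $\lopt\in L(R)$, form a tight family.
\item\label{c.2} If the integral diverges, there is a market in which $U_T=\infty$ and $\liminf_{t\uparrow T}\lopt\cdot R_t=-\infty$ almost surely.
\item\label{c.3} If $g$ has RAE, then in every market $\{\lopt\cdot R_T=\infty\}=\{U_T=\infty\}$ almost surely.
\end{enumerate}
\end{corollary}

\begin{remark}
The utility $g_\rho$ of Example~\ref{E:LRT} has RAE for every $\rho$, but satisfies \eqref{L} only for $\rho\leq1$. Conversely, a utility that is bounded above and has $g'(-x)=(\log x)^\beta$ for large $x$ fails RAE for every $\beta>0$, but satisfies \eqref{L} exactly when $\beta>1$. The utility in \cite[Example~6.2]{CR} has $g'(-x)=2+\log x$ for $x\geq1$. Its optimal gains tend to $+\infty$ in the market constructed there, yet by Corollary~\ref{C:bounded}\ref{c.2} they are unbounded below in another market.
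\end{remark}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Clearly \ref{m.iii} implies \ref{m.iv}. If \eqref{L} fails, then Examples~\ref{E:right} and \ref{E:left} disprove \ref{m.ii} and \ref{m.iv} and establish the final assertion. It remains to derive \ref{m.ii}, \ref{m.iii}, \ref{m.1}, and \ref{m.2} from \eqref{L}.

Take $\eps$ and the gauge from Lemma~\ref{L:maj}\ref{maj.1}; they depend only on $g$. Averaging the two inequalities there gives $\kappa\geq k$, so $b^\kappa(\lopt)$ exists. Using them separately, together with \eqref{eq:FOC}, gives $b^\kappa(\lopt)\geq\eps j(\lopt)$. Let $D$ be predictable with $\one{D}\lopt\in L(R)$, and write $X^D=(\one{D}\lopt)\cdot R$ and $J^D=(\one{D}j(\lopt))\cdot A$. Proposition~\ref{P:line} yields
\begin{equation}\label{eq:key}
\P\Bigl[\inf_{t\leq T}(X^D_t-\eps J^D_t)\leq-a\Bigr]\leq1-S(a),\qquad a>0.
\end{equation}
In particular $\Psi\leq1-S$, which proves \ref{m.iii}.

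Fix an exhaustion $(D_n)$. For $K,a>0$, inequality \eqref{eq:key} gives
\[
\P[X^{D_n}_T\leq K,\ J_T=\infty]\leq1-S(a)+\P[\eps J^{D_n}_T<K+a,\ J_T=\infty].
\]
The last term vanishes as $n\uparrow\infty$ because $J^{D_n}_T\uparrow J_T$. Letting $a\uparrow\infty$, we see that $X^{D_n}_T\to\infty$ in probability on $\{J_T=\infty\}$.

For $m\in\N$, the set $E_m=\{J\leq m\}$ is predictable and $(\one{E_m}j(\lopt))\cdot A_T\leq m$. Thus $X^{E_m}$ is well defined by \eqref{eq:crit}. On the event $\{J_T\leq m\}$, the paths of $\one{D_n}\lopt$ and $\one{D_n\cap E_m}\lopt$ coincide. By the local character of stochastic integrals, $X^{D_n}=\one{D_n}\cdot X^{E_m}$ on this event. Dominated convergence then gives $X^{D_n}_T\to X^{E_m}_T$ in probability on $\{J_T\leq m\}$. The limit is finite and does not depend on the exhaustion. Together with \eqref{eq:crit}, this proves \ref{m.ii} and \ref{m.1}.

For \ref{m.2}, apply \eqref{eq:key} with $D=\Omega\times[0,t]$ and let first $t\uparrow T$ and then $a\uparrow\infty$. This shows that $\lopt\cdot R-\eps J$ is almost surely bounded below on $[0,T)$. On $\{J_T=\infty\}$ one has $J_t\uparrow\infty$, because $j(\lopt)$ is finite, and hence $\lopt\cdot R_t\to\infty$. On $\{J_T\leq m\}$, the gains agree on $[0,T)$ with $X^{E_m}$, which has a finite left limit at $T$.
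\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:bounded}]
Since $k\leq g$, the first half of \eqref{L} holds.

\ref{c.1} Choose the gauge with $\kappa\geq g$, so that $b^\kappa(\lopt)\geq\gf(\lopt)\geq0$. Then \eqref{eq:key} holds with $(\one{D}\gf(\lopt))\cdot A$ in place of $\eps J^D$. This gives the tightness, and the argument after \eqref{eq:key} gives the first claim.

\ref{c.2} This is contained in Example~\ref{E:left}.

\ref{c.3} Under RAE, there is $\eta>0$ such that $|g(-x)|\geq x^{1+\eta}$ for large $x$, so \ref{c.1} applies. For the other inclusion, $\one{U\leq m}\lopt$ is a local optimizer in the market $\one{U\leq m}\cdot R$ with cumulative utility at most $m$. Theorem~\ref{T:CR} and \eqref{eq:crit} give $J_T<\infty$ on $\{U_T\leq m\}$, and Theorem~\ref{T:main}\ref{m.1} concludes.
\end{proof}

\section{An application}\label{S:5}

We now let the local utility function depend on current wealth. Let $I$ be an open interval that is unbounded above, and let $u\in C^2(I)$ satisfy $u'>0>u''$. Extend $u$ to an upper semi-continuous concave function that equals $-\infty$ to the left of the closure of $I$. We call $W=x+\lopt\cdot R$, with $\lopt\in L(R)$, a \emph{myopic wealth process} if $W$ and $W_-$ take values in $I$, and $R$ is a market with local optimizer $\lopt$ for the predictable local utility function
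\[
g_t=u(W_{t-}+\id)-u(W_{t-}).
\]
For $\ell<x$ in $I$, let $\Pi(x,\ell)$ be the supremum of $\P[\inf_{t\leq T}W_t\leq\ell]$ over all myopic wealth processes started at $x$. Set
\[
\Pi_0(x,\ell)=1-\exp\left(-\frac1{u'(\ell)}\int_x^\infty\frac{u'(y)}{y-\ell}\,\d y\right).
\]

\begin{theorem}\label{T:wealth}
One always has $\Pi\geq\Pi_0$. Furthermore, the following are equivalent.
\begin{enumerate}[(i)]
\item\label{w.i} The function $1/u'$ is convex on $I$.
\item\label{w.ii} $\Pi(x,\ell)=\Pi_0(x,\ell)<1$ for all $\ell<x$ in $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Example~\ref{E:wealth}. Fix $\ell\in I$. After a translation and a rescaling of $u$, we may assume $\ell=0$ and $u'(0)=1$. For $x>0$, put
\[
S(x)=1-\Pi_0(x,0)\qquad\text{and}\qquad\psi(x)=\frac{1/u'(x)-1}{x},
\]
and let $S=0$ on $(-\infty,0]$. Then $S$ is continuous on $\R$ and $C^2$ on $(0,\infty)$, where $S'(x)=S(x)u'(x)/x$.

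Assume \ref{w.i}. Then $\psi$ is positive and non-decreasing. Hence $1/u'$ grows at least linearly, and $\Pi_0<1$. We claim that
\begin{equation}\label{eq:wealth}
S(z)-S(x)\geq S'(x)(z-x)\frac{u'(z)}{u'(x)},\qquad x>0,\ z\in\R.
\end{equation}
For $z\leq0$, the right-hand side is at most $-S(x)$ because $u'(z)\in[1,\infty]$. For $z>0$, the claim says that
\[
\Phi(x)=S(x)\bigl(1+(z/x-1)u'(z)\bigr),\qquad x>0,
\]
is maximal at $x=z$. This follows from
\[
\Phi'(x)=\frac{S(x)}{x^2}\Bigl(xu'(x)\bigl(1-u'(z)\bigr)-zu'(z)\bigl(1-u'(x)\bigr)\Bigr)=S'(x)\,zu'(z)\bigl(\psi(z)-\psi(x)\bigr).
\]

Now let $W$ be a myopic wealth process started at $x$, and fix $\eta\in(0,x)$. Choose a smooth non-decreasing $\chi:[0,1]\to[0,1]$ that dominates $\id$, is constant near zero, and equals $\id$ on $[S(\eta),1]$. Then $f=\chi(S)$ is $C^2$ on $\R$, dominates $S$, and equals $S$ on $[\eta,\infty)$. By \eqref{eq:FOC} and \eqref{eq:wealth}, Lemma~\ref{L:ito} applies with $\kappa(y)=yu'(W_-+y)/u'(W_-)$, $\gamma=0$, and $q=f'$. It gives $\P[\inf_tW_t\leq0]\leq1-S(x)+S(\eta)$. Letting $\eta\downarrow0$ proves \ref{w.ii}.

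Assume \ref{w.ii} and take $0<z_1<x<z_2$. Consider a market in which wealth moves at time $T/2$ from $x$ to $z_i$ with probability $p_i$, where $\sum_ip_i(z_i-x)u'(z_i)=0$. This equation makes one unit of the gamble locally optimal. On the remaining time interval, run the market of Example~\ref{E:wealth} from $z_i$. We obtain $\Pi(x,0)\geq\sum_ip_i\Pi_0(z_i,0)$, and so $\sum_ip_iS(z_i)\geq S(x)$. Equivalently,
\[
\frac{S(z_2)-S(x)}{(z_2-x)u'(z_2)}\geq\frac{S(z_1)-S(x)}{(z_1-x)u'(z_1)}.
\]
Since $S'(x)>0$, a first-order expansion of both sides at $x$ yields $S''(x)/S'(x)\geq2u''(x)/u'(x)$. On the other hand, direct computation gives
\[
\frac{S''(x)}{S'(x)}-2\frac{u''(x)}{u'(x)}=-\frac{u''(x)}{u'(x)}-\frac{1-u'(x)}{x}=xu'(x)\psi'(x).
\]
Thus the slopes of the chords of $1/u'$ with left endpoint $\ell$ are non-decreasing. As $\ell$ was arbitrary, $1/u'$ is convex.
\end{proof}

The next corollary concerns the power utility portfolios discussed in \cite[Section~5]{CR}. Under the assumptions of Kallsen and Muhle-Karbe \cite[Theorem~3.1]{KMK}, these are globally optimal in markets with conditionally independent increments.

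\begin{corollary}\label{C:power}
Let $p>0$, $g=g_{1/p}$, and $\ell\in(0,1)$. For a local optimizer $\lopt\in L(R)$, let $W$ be the stochastic exponential of $(\lopt/p)\cdot R$. The supremum of $\P[\inf_{t\leq T}W_t\leq\ell]$ over all markets equals \eqref{eq:power} if $p\geq1$, and equals $1$ if $p<1$. In both cases it is approached by one-asset markets with independent increments and an equivalent martingale measure, in which $W$ maximizes the expected power utility of terminal wealth (logarithmic if $p=1$).
\end{corollary}

\begin{proof}
Since $k=-\infty$ on $(-\infty,-p]$, condition \eqref{eq:FOC} gives $\lopt\Delta R>-p$, so $W$ and $W_-$ are positive. For $u'(x)=x^{-p}$ on $I=(0,\infty)$, one has
\[
u(W_-+y)-u(W_-)=p^{-1}W_-^{1-p}g(py/W_-).
\]
Hence $W$ is a myopic wealth process. For $p\geq1$, Theorem~\ref{T:wealth} bounds the probability by $\Pi_0(1,\ell)$, which is \eqref{eq:power} after the substitution $t=\ell/y$.

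For the lower bounds we use Lemma~\ref{L:market} with $H<\infty$. If $p\geq1$, take $z(t)=p(\ell\e^{-t/p}-1)$. On the time scale of $N$, wealth equals $\e^{t/p}$ until the first jump, which takes it to $\ell$. Moreover, $\int_0^\infty|k(z(t))|^{-1}\d t$ equals the integral in \eqref{eq:power}, so it suffices to let $H\uparrow\infty$. If $p<1$, take a constant $z>0$ and $H>-p\log\ell$. In the absence of jumps, wealth equals $\e^{-t/p}$ and passes below $\ell$. This has probability $\e^{-H/k(z)}$, which tends to $1$ as $z\uparrow\infty$.

In these markets, the density of the martingale measure $\Q$ is a constant multiple of the product of $(1+z/p)^{-p}$ over the jump times, hence of $u'(W_T)$. Under $\Q$, the process $W$ is a martingale, and every positive wealth process $V$ started at $1$ is a supermartingale. Therefore $\E[u(V_T)-u(W_T)]\leq\E[u'(W_T)(V_T-W_T)]\leq0$.
\end{proof}

For $p=1$, formula \eqref{eq:power} is the classical bound $\ell$ for the growth-optimal portfolio. For $p>1$, the value in Brownian markets is $\ell^{2p-1}$ \cite{Th}, and the argument of \cite{BRB} applied to the supermartingale $W^{-p}$ gives the upper bound $\ell^p$. The exact worst case is asymptotic to $\ell^p/p$ as $\ell\downarrow0$. For $p=2$ it equals $1-(1-\ell)\e^\ell$. Thus the worst-case probability of losing half of the initial wealth is about $0.176$, against the Brownian value $0.125$ and the supermartingale bound $0.25$.

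\section{Counterexamples}\label{S:6}

The first three examples are driven by a single Poisson process, whose intensity is chosen to make one unit of the asset optimal.

\begin{lemma}\label{L:market}
Let $H\in(0,\infty]$, and let $z$ be a Borel function of constant sign on $[0,H)$ such that $z$, $1/z$, $k(z)$, and $1/k(z)$ are bounded on bounded sets. Let $N$ be a Poisson process with intensity $1/|k(z(t))|$, and set
\[
X_t=\int_0^tz(s)\,\d N_s-t\sgn z,\qquad t<H.
\]
Then there are a one-asset market $R$ with independent increments and bounded jumps, a deterministic local optimizer $\lopt$, and an increasing bijection $\theta:[0,T)\to[0,H)$ such that $\lopt\cdot R_t=X_{\theta(t)}$ for $t<T$. If $H<\infty$, then $\lopt\in L(R)$. The market has an equivalent martingale measure on each $[0,t]$ with $t<T$, and on $[0,T]$ if $1/z$ and $1/k(z)$ are integrable over $[0,H)$.
\end{lemma}

\begin{proof}
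The drift and the jumps of $X$ have opposite signs, so $X$ is instantaneously arbitrage-free. Its local expected utility
\begin{equation}\label{eq:poisson}
\gf(\lambda)=\frac{g(\lambda z)-\lambda k(z)}{|k(z)|}<\infty
\end{equation}
is maximal at $\lambda=1$ by \eqref{eq:tangent}. With $\phi(t)=\e^{-t}/(1+|z(t)|+|z(t)/k(z(t))|)$, the process $\phi\cdot X$ has bounded jumps and integrable total variation on $[0,H)$. Fix a smooth bijection $\theta$ with $\theta'>0$. Set $R_t=\phi\cdot X_{\theta(t)}$ and $\lopt_t=1/\phi(\theta(t))$ for $t<T$, with $R_T=R_{T-}$ and $\lopt_T=0$. These have the stated properties, and $\lopt$ is bounded if $H<\infty$. Finally, changing the intensity of $N$ to $1/|z|$ turns $R$ into a martingale. The two laws are equivalent on any interval over which both intensities are integrable.
\end{proof}

\begin{example}\label{E:bold}
We prove Theorem~\ref{T:loss}\ref{loss.1}. Let $\bar x=-\inf\dom g$. If $a\geq\bar x$, then $\Psi_0(a)=0$. Otherwise take $H<\bar x-a$ and $z(t)=-(a+t)$. The gains rise at unit speed until the first jump, which takes them exactly to $-a$. This jump occurs with probability
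\[
1-\exp\left(-\int_a^{a+H}\frac{\d x}{|k(-x)|}\right),
\]
which tends to $\Psi_0(a)$ as $H\uparrow\bar x-a$.
\end{example}

The next two examples show that each half of \eqref{L} is necessary, for every $g$.

\begin{example}\label{E:right}
Suppose $\sup k=\infty$. Choose $z_n>0$ with $k(z_n)\geq2^n$, take $H=\infty$, and let $z=z_n$ on $[n-1,n)$. Since $z_n\geq k(z_n)$, both $1/z$ and $1/k(z)$ are integrable. Thus the market has an equivalent martingale measure on $[0,T]$, and $N$ jumps only finitely often. Consequently $X_t\to-\infty$ almost surely. For $t_n\uparrow T$, the integrals of $\lopt$ along the exhaustion $[0,t_n]\cup\{T\}$ tend to $-\infty$, so $\lopt$ does not semi-integrate $R$. Restricting $z$ to $[0,H)$ with large finite $H$ shows that $\Psi\equiv1$.
\end{example}

\begin{example}\label{E:left}
Suppose the integral in \eqref{L} diverges, so that $g$ is real-valued. Take $H=\infty$ and $z(t)=-(2t+1)$. The intensity of $N$ has infinite integral, so its jump times $\sigma_n$ are finite and increase to $\infty$. Moreover,
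\[
X_{\sigma_n}\leq\sigma_n-(2\sigma_n+1)\to-\infty.
\]
The exhaustion $[0,\theta^{-1}(\sigma_n)]\cup\{T\}$ shows that $\lopt$ does not semi-integrate $R$, and $\Psi\equiv1$ follows as before. On $(-\infty,-1]$ one has $g-k\geq g(-1)-k(-1)>0$, so \eqref{eq:poisson} gives $U_T=\infty$. Here we obtain equivalent martingale measures only on the intervals $[0,t]$ with $t<T$.
\end{example}

\begin{remark}
These failures do not stem from a poor choice among several optimizers. With an independent Brownian motion $B$, add the convergent process $\int_0^\cdot\e^{-t}\d B_t+|g''(0)|\int_0^\cdot\e^{-2t}\d t$ to $X$. This adds $\e^{-2t}|g''(0)|(\lambda-\lambda^2/2)$ to \eqref{eq:poisson} and makes $\lambda=1$ the unique maximizer.
\end{remark}

\begin{example}\label{E:wealth}
In the setting of Section~\ref{S:5}, let $\sigma$ be a random time with hazard rate
\[
\nu(t)=\frac{u'(x+t)}{u'(\ell)(x+t-\ell)}.
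\]
On a finite interval $[0,H]$, put $W_t=x+t$ for $t<\sigma$ and $W_t=\ell$ afterwards. Let $R=W-x$, with its own filtration. For $t\leq\sigma$, the local expected utility is
\[
\gf_t(\lambda)=\lambda u'(x+t)+\nu(t)\bigl(u(x+t-\lambda(x+t-\ell))-u(x+t)\bigr),
\]
and its derivative vanishes at $\lambda=1$. After a linear time change, $W$ is therefore a myopic wealth process. It reaches $\ell$ with probability $\P[\sigma\leq H]$, which tends to $\Pi_0(x,\ell)$ as $H\uparrow\infty$.
\end{example}

\appendix

\section{A line-crossing inequality}\label{A:A}

We begin with a verification lemma that allows for jumps at predictable times.

\begin{lemma}\label{L:ito}
Let $\zeta\in L(R)$, and let $\kappa$ be a predictable function for which $b^\kappa(\zeta)$ exists. Let $\gamma$ be predictable with $0\leq\gamma\leq b^\kappa(\zeta)$ and $C=\gamma\cdot A$ finite. Fix $x>\eta$ and put $Z=x+\zeta\cdot R-C$. Let $f:\R\to[0,1]$ be non-decreasing and $C^2$, and let $q\geq0$ be a Borel function with $q=f'$ on $[\eta,\infty)$. Suppose that on $\{Z_-\geq\eta\}$,
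\begin{equation}\label{eq:verif}
f(Z_-+y-\Delta C)-f(Z_-)\geq q(Z_--\Delta C)\bigl(\kappa(y)-\Delta C\bigr)
\end{equation}
whenever $\kappa(y)$ is finite. Then $\P[Z_t>\eta\text{ for all }t\leq T]\geq f(x)-f(\eta)$.
\end{lemma}

\begin{proof}
Let $\tau=\inf\{t:Z_t\leq\eta\}$, with $\inf\emptyset=\infty$, so that $Z_-\geq\eta$ on $[0,\tau]$. The bounded semimartingale $M=f(Z^\tau)$ is special. We show that its predictable finite-variation part $B$ is non-decreasing.

Outside the predictable set $\Gamma=\{\Delta A>0\}$, the process $C$ does not jump. With $\xi=f(Z_-+\id)-f(Z_-)$, It\^o's formula gives
\[
\one{\Gamma^c}\cdot B=\Bigl(\one{\Gamma^c\cap[0,\tau]}\bigl(b^\xi(\zeta)-f'(Z_-)\gamma\bigr)\Bigr)\cdot A.
\]
On $\Gamma^c\cap[0,\tau]$, inequality \eqref{eq:verif} reads $\xi\geq f'(Z_-)\kappa$, so the integrand is non-negative.

The set $\Gamma\cap[0,\tau]$ is a countable union of graphs of predictable times. At each such time $\sigma$, by \cite[II.1.17 and II.2.9]{JS},
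\[
\E[\kappa_\sigma(\zeta_\sigma\Delta R_\sigma)\mid\F_{\sigma-}]=b^\kappa_\sigma(\zeta)\Delta A_\sigma\geq\Delta C_\sigma.
\]
Hence \eqref{eq:verif} yields $\Delta B_\sigma=\E[\Delta M_\sigma\mid\F_{\sigma-}]\geq0$.

Thus $M$ is a bounded local submartingale, and $f(x)\leq\E[M_T]\leq\P[\tau=\infty]+f(\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:line}]
The process $C$ is finite by \eqref{eq:crit}, since $\kappa\leq\tr+(2\alpha)^{-1}(\id^2\wedge1)$.

On $(0,\infty)$ one has $S'(x)=S(x)w(x)/x$. Hence $-\log S'$ is locally absolutely continuous with derivative
\[
r(x)=-\frac{w'_+(x)}{w(x)}+\frac{1-w(x)}{x}.
\]
Both terms are non-increasing with values in $[0,\alpha]$, the first because $w$ is log-convex and the second because $w$ is convex. It follows that $S$ is concave on $[0,\infty)$, with finite right derivative $S'(0)$ at zero. We claim that
\begin{equation}\label{eq:scale}
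S(x+y)-S(x)\geq S'(x)\kappa(y),\qquad x\geq0,\ y\in\R.
\end{equation}
By continuity, we may take $x>0$. For $y\geq0$, integrate $S'(x+t)\geq S'(x)\e^{-2\alpha t}$ over $t\in[0,y]$. For $y=-z$ with $0<z\leq x$, monotonicity of $r$ gives
\[
\frac{S(x)-S(x-z)}{S'(x)}=\int_0^z\exp\Bigl(\int_{x-t}^xr\Bigr)\d t\leq\int_0^z\exp\Bigl(\int_{z-t}^zr\Bigr)\d t=\frac{S(z)}{S'(z)}=\frac{z}{w(z)}.
\]
For $z>x$, the left-hand side equals $x/w(x)\leq z/w(z)$. This proves \eqref{eq:scale}.

Set $s(x)=S'(x\vee0)$. We next show that
\begin{equation}\label{eq:shift}
S(x+y-\delta)-S(x)\geq s(x-\delta)\bigl(\kappa(y)-\delta\bigr),\qquad x,\delta\geq0,\ y\in\R.
\end{equation}
If $\delta\leq x$, combine \eqref{eq:scale} at $x-\delta$ with the concavity bound $S(x)\leq S(x-\delta)+\delta s(x-\delta)$. If $\delta>x$, use \eqref{eq:scale} at $0$ and the fact that $S$ is $s(0)$-Lipschitz on $\R$:
\[
S(x+y-\delta)\geq S(y)-s(0)(\delta-x)\geq s(0)\bigl(\kappa(y)-\delta\bigr)+S(x).
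\]

Finally, let $\varphi$ be a smooth probability density supported in $(0,\beta)$, and define
\[
f(x)=\int S(x+t)\varphi(t)\,\d t,\qquad q(x)=\int s(x+t)\varphi(t)\,\d t.
\]
Then $f$ is smooth, $q=f'$ on $[0,\infty)$, and \eqref{eq:shift} holds for $(f,q)$ by linearity. Apply Lemma~\ref{L:ito} with $\gamma=b^\kappa(\zeta)$, $\eta=0$, and $x\in(0,a)$. It bounds the probability in the proposition by $1-f(x)+f(0)\leq1-S(x)+S(\beta)$. Let $\beta\downarrow0$ and $x\uparrow a$.
\end{proof}

\section{Proof of Lemma~\ref{L:maj}}\label{A:B}

\begin{lemma}\label{L:glue}
Let $f:\R\to[-\infty,\infty)$ be bounded above, with $f\leq\id-c(\id^2\wedge1)$ for some $c>0$. Let $v$ be the Laplace transform of a measure on $(0,\infty)$ of mass less than $1$. Suppose that $\int_1^\infty v(x)x^{-1}\d x<\infty$ and that $v(x)\geq x/|f(-x)|$ for all large $x$. Then for all small $\alpha>0$, the function $w(x)=\e^{-\alpha x}\vee v(x)$ is a gauge with $\kappa\geq f$.
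\end{lemma}

\begin{proof}
Laplace transforms are log-convex, and maxima preserve log-convexity. Since $w(x)=\e^{-\alpha x}$ near zero, $w$ is a gauge with $-w'_+(0)=\alpha$. Choose $K\geq1\vee2\sup f$ such that $v(x)\geq x/|f(-x)|$ for $x\geq K$. Then $\kappa\geq f$ on $(-\infty,-K]$. On $[-K,K]$,
\[
\kappa\geq\id-\alpha\e^{\alpha K}\id^2\geq\id-\alpha\e^{\alpha K}K^2(\id^2\wedge1),
\]
which dominates $f$ for small $\alpha$. On $[K,\infty)$, one has $\kappa\geq K-\alpha K^2\geq\sup f$ once $\alpha\leq1/(2K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:maj}]
Since $g'$ is monotone and $g''(0)<0$, there is $c\in(0,1]$ such that $|g'-1|\geq c(|\id|\wedge1)$. Hence
\begin{equation}\label{eq:gap}
\id-k\geq c(\id^2\wedge|\id|)\qquad\text{and}\qquad\id-g\geq\frac c2(\id^2\wedge1).
\end{equation}

\ref{maj.1} Put $\eps=c/6$ and $f=k+\eps(|\tr-k|+\id^2\wedge1)$, with $f=-\infty$ where $k=-\infty$. We need a gauge with $\kappa\geq f$. By \eqref{eq:gap},
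\begin{align*}
\id-f&=(1-\eps)(\id-k)-\eps\id^2\geq(c-2\eps)\id^2&&\text{on }[-1,1],\\
f&=(1+\eps)k+\eps\leq(1-c+2\eps)\id&&\text{on }(1,\infty),\\
f&\leq(1-2\eps)k\leq(1+c/3)\id&&\text{on }(-\infty,-1).
\end{align*}
Thus $f\leq\id-\frac c3(\id^2\wedge1)$, $f$ is bounded above by \eqref{L}, and $f\leq g/2$ on $(-\infty,-1)$. If $g$ is bounded above, replace $f$ by $f\vee g$, which has the same three properties.

The function $h(x)=x/|g(-x)|$ is non-increasing, and \eqref{L} gives $\sum_nh(2^n)<\infty$. Hence the numbers $a_n=h(2^n)-h(2^{n+1})\geq0$ satisfy $\sum_nna_n<\infty$. Choose $n_0\in\N$ with $6h(2^{n_0})<1$ and let
\[
v(x)=6\sum_{n\geq n_0}a_n\exp(-2^{-n-1}x).
\]
Then $v(0)<1$ and $\int_1^\infty v(x)x^{-1}\d x\leq6\sum_n(n+2)a_n<\infty$. For $m\geq n_0$ and $x\in[2^m,2^{m+1}]$, the terms with $n\geq m$ give
\[
v(x)\geq6\e^{-1}h(2^m)\geq2h(x)\geq\frac{x}{|f(-x)|}.
\]
Lemma~\ref{L:glue} now supplies the gauge.

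\ref{maj.2} The function $G(t)=1/g'(-1/t)$ is a distribution function on $(0,\infty)$ that varies regularly at zero with some index $\beta\geq0$. By Karamata's theorem \cite[Theorem~1.7.1$'$]{BGT}, its Laplace--Stieltjes transform satisfies $\widehat G(x)\sim\Gamma(1+\beta)G(1/x)$ as $x\uparrow\infty$. Put
\[
v(x)=\frac{1+\eta}{\Gamma(1+\beta)}\widehat G(x+x_0),
\]
with $x_0$ so large that $v(0)<1$. By regular variation, $v(x)g'(-x)\to1+\eta$. Hence Lemma~\ref{L:glue} applies with $f=k$. The resulting gauge equals $v$ for large $x$, because $v$ decays more slowly than any exponential.
\end{proof}

\end{document}
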